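\documentclass[12pt,a4paper]{article}
\usepackage{parskip}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tn}{\tau_{\rm noise}}

\title{\bf Correlations in nonlinear recurrent networks\\ from the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mato, Rigatuso and Torroba used a collective-field saddle point to compute the statistics of correlations in a nonlinear random network with quenched Gaussian input. We give a short and rigorous proof of their result. The replicated network is a Gaussian sample whose covariance is an average over the sample itself. A single affine change of variables shows that its collective fluctuations are those of independent neurons, divided by one minus the slope of the mean-field map. The generating function with its $1/N$ terms, the covariance statistics and the participation dimension follow directly. The proof holds at every coupling, needs no smoothness of the activation, and corrects a coefficient that does not enter the covariance statistics. The original partition function omits a Jacobian. We also show that the covariance formulas hold without this approximation for the time-discretized network, whenever it relaxes to equilibrium.
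\end{abstract}

\tableofcontents

\section{Introduction}

Two neurons in a random network of size $N$ have a covariance of order $N^{-1/2}$. There are about $N^2$ such pairs, so these small entries contribute as much to the trace of the squared covariance matrix as the diagonal does. The participation dimension of the activity therefore depends on a $1/N$ effect that single-neuron mean-field theory does not provide.

For linear networks this effect was computed with path integrals \cite{Dahmen} and with random matrices \cite{HuSomp}. Nonlinear networks were treated by a two-site cavity method in \cite{CAL}. An equivalence with an effective linear network was then proposed in \cite{ShenHu} and derived in \cite{Clark,Wakhloo}. For input that is constant in time, Mato, Rigatuso and Torroba \cite{MRT} obtained the generating function of the equilibrium correlations through second order in the sources. They deduced the variance of the cross-covariances and a participation dimension that is positive at all couplings. Related saddle-point calculations appear in \cite{Zhao,MRT2}. These derivations work at the level of rigor of theoretical physics.

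Here we prove the result of \cite{MRT} from the classical central limit theorem. The mechanism is a feedback loop. The overlap between two copies of the network has a sampling fluctuation $\zeta$, as it would for independent neurons. An overlap $q$ correlates the recurrent inputs of the two copies, which returns an additional overlap $\kappa q$. Thus
\begin{equation}\label{eq:loop}
q=\zeta+\kappa q ,
\end{equation}
and the participation dimension is $N(1-\kappa)^2$. We will see that \eqref{eq:loop} is a change of variables in a finite-dimensional Gaussian integral.

Our starting point, the density of an interacting system relative to independent particles, is classical. It was used for fluctuation theorems by Sznitman \cite{Sznitman} and by Shiga and Tanaka \cite{ShigaTanaka}, and for asymmetric random networks in \cite{BAG,Guionnet,MS}. The quadratic expansion of this density is Le Cam's local asymptotic normality \cite{vdV}. No theorem from these works is needed below.

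Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:largeN} contains the main result, Theorem~\ref{thm:main}, and its whole proof. Sec.~\ref{sec:appl} treats explicit activations, discusses the Jacobian omitted in \cite{MRT}, and compares methods. Appendix~\ref{app:input} covers the inputs. Appendix~\ref{app:dyn} proves the additional statement about relaxing networks.

\section{Model and replica representation}\label{sec:model}

The network is
\begin{equation}\label{eq:model}
\tau\dot\phi_i=-\phi_i+\sum_{j=1}^N W_{ij}f(\phi_j)+\xi_i ,
\end{equation}
where the $W_{ij}$ and $\xi_i$ are independent centered Gaussians of variances $\lambda^2/N$ and $D$, with $\lambda,D>0$. The activation $f$ is odd and measurable, and $|f(x)|\le K(1+|x|)^p$ for some $0\le p<1$. Throughout, $K$ denotes a constant that is independent of $N$ and may change from line to line.

\subsection{Equilibrium partition function}

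Take a fixed number $n$ of replicas with the same $W$ and independent inputs $\xi^a$. Write $\phi_i=(\phi_i^1,\dots,\phi_i^n)$ and $f_i^a=f(\phi_i^a)$. Following \cite{MRT}, impose equilibrium by delta functions and omit their Jacobian:
\[
w(\phi)=\Big\langle\prod_{i,a}\delta\Big(\phi_i^a-\sum_jW_{ij}f_j^a-\xi_i^a\Big)\Big\rangle_{W,\xi}.
\]
At fixed $\phi$, the vectors $(\sum_jW_{ij}f_j^a+\xi_i^a)_a$ are Gaussian and independent over $i$. If $\gamma_m$ denotes the centered Gaussian density with covariance matrix $m$, then
\begin{equation}\label{eq:w}
w(\phi)=\prod_{i=1}^N\gamma_M(\phi_i),\qquad
M_{ab}=D\delta_{ab}+\lambda^2\rho_{ab},\qquad
\rho_{ab}=\frac1N\sum_i f_i^af_i^b .
\end{equation}
Up to a constant, the partition function evaluated in \cite{MRT} is
\begin{equation}\label{eq:Z}
Z(J)=\int d\phi\;w(\phi)\,\exp\Big(\sum_i\sum_{a\le b}J_i^{ab}f_i^af_i^b\Big),
\end{equation}
read as a power series in $J$. We write $\langle\cdot\rangle$ for the normalized average with weight $w$. As in \cite{MRT}, moments of the covariance matrix $C^f_{ij}=\langle f(\phi_i)f(\phi_j)\rangle_\xi$ are defined in this ensemble by giving each factor its own replica:
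\begin{equation}\label{eq:replica}
\langle C^f_{ij}C^f_{kl}\cdots\rangle_W=\langle f_i^1f_j^1\,f_k^2f_l^2\cdots\rangle .
\end{equation}

\subsection{Self-consistent equation}

Let $\langle\cdot\rangle_G$ be the average over one centered Gaussian variable $x$ of variance $G$, and put
\[
V(G)=\frac{\langle f(x)^2\rangle_G}{G},\qquad U(G)=\frac{\langle xf(x)\rangle_G}{G}.
\]
Because $p<1$, the equation
\begin{equation}\label{eq:self}
G_0=D+\lambda^2G_0V(G_0)
\end{equation}
has a solution. The formulas of \cite{MRT} presuppose that it is unique and simple, meaning that the derivative of the right side at $G_0$ is not $1$. We assume the same. Sec.~\ref{sec:examples} verifies this at all couplings for the sublinear activations of \cite{MRT}, and also covers several solutions and linear activations. We set
\[
\rho_0=G_0V(G_0),\qquad \kappa=\lambda^2U(G_0)^2 .
\]

\section{Large $N$ solution}\label{sec:largeN}

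\subsection{Fluctuations of a self-consistent Gaussian sample}

Only the form of \eqref{eq:w} matters at first. Let $g$ be a measurable map from $\R^d$ to the set $\mathcal M$ of symmetric $d\times d$ matrices with all eigenvalues at least $\delta>0$. Assume $|g(x)|\le K(1+|x|)^{2p}$, where $|\cdot|$ is the Euclidean or Frobenius norm. For $x_1,\dots,x_N\in\R^d$ define
\begin{equation}\label{eq:wgen}
w=\prod_i\gamma_M(x_i),\qquad M=\frac1N\sum_i g(x_i).
\end{equation}

Let $\E_m$ and $\mathbb P_m$ refer to \emph{independent} $x_i$ with density $\gamma_m$. For a measurable vector-valued function $h$ of polynomial growth, let $T_h(m)=\E_mh(x_1)$. Differentiating $\gamma_m$ under the integral shows that $T_h$ is smooth, with a polynomially bounded derivative on $\mathcal M$.

\begin{lemma}
Suppose that $T_g$ has exactly one fixed point $m_*\in\mathcal M$ and that $1-T_g'$ is invertible, where primes denote derivatives at $m_*$. Then $\int w$ has a finite positive limit. Under the normalized weight $w$,
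\begin{equation}\label{eq:clt}
X_N:=\frac1{\sqrt N}\sum_i\big(h(x_i)-T_h(m_*)\big)\;\longrightarrow\;\zeta_h+T_h'A,
\qquad A=\zeta_g+T_g'A ,
\end{equation}
in law and with all moments. Here $(\zeta_h,\zeta_g)$ is centered Gaussian, with the covariance of $(h(x_1),g(x_1))$ under $\E_{m_*}$.
\end{lemma}

\begin{proof}
After a linear change of the $x_i$ we may assume $m_*=1$. We may also include $g$ and $xx^T$ among the components of $h$. Put $S=\frac1N\sum_ix_ix_i^T$ and
\[
A_m=\sqrt N\,(m^{-1/2}Mm^{-1/2}-1),\qquad B_m=\sqrt N\,(m^{-1/2}Sm^{-1/2}-1).
\]
Then $w=e^{\ell_m}\prod_i\gamma_m(x_i)$, where
\begin{align}
\ell_m&=-\frac N2\tr\Big[\log\Big(1+\frac{A_m}{\sqrt N}\Big)
+\Big(\Big(1+\frac{A_m}{\sqrt N}\Big)^{-1}-1\Big)\Big(1+\frac{B_m}{\sqrt N}\Big)\Big]\notag\\
&=\tfrac12\tr(A_mB_m)-\tfrac14|A_m|^2+O\Big(\frac{1+|B_m|}{\sqrt N}\Big).\label{eq:ell}
\end{align}
The second line is Taylor's formula, and holds uniformly for bounded $A_m$.

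\emph{Step 1: the limit.} Under $\E_1$, the central limit theorem gives $X_N\to X$ in law, with $X$ Gaussian. Among the components of $X$ are the limits $A$ and $B$ of $A_1$ and $B_1$. By \eqref{eq:ell}, for continuous $\chi$ of compact support,
\begin{equation}\label{eq:tilt}
\int\chi(X_N)\,w\;\longrightarrow\;\E\Big[\chi(X)\,e^{|B|^2/4-|B-A|^2/4}\Big].
\end{equation}
The entries $B_{ab}$, $a\le b$, are independent, with variance $2$ on the diagonal and $1$ off it. So the density of $B$ is proportional to $e^{-|B|^2/4}$.

Differentiating $\gamma_m$ at $m=1$ gives $T_h'H=\frac12\E[X\tr(HB)]$ for every symmetric $H$. The $xx^T$ component of this identity is $H=\frac12\E[B\tr(HB)]$. Hence $R=X-T_h'B$ is uncorrelated with $B$, and so independent of it. The $g$ component of $R$ is $R_g=A-T_g'B$.

The exponential in \eqref{eq:tilt} replaces the factor $e^{-|B|^2/4}$ by $e^{-|\tilde B|^2/4}$, where
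\[
\tilde B=B-A=(1-T_g')B-R_g .
\]
At fixed $R$, this is an invertible affine change of variables with constant Jacobian. The reweighted measure therefore has mass $|\det(1-T_g')|^{-1}$. After normalization, it gives $(\tilde B,R)$ the law that $(B,R)$ had before. So $\zeta_h:=T_h'\tilde B+R$ has the original law of $X$, while
\[
X=T_h'B+R=\zeta_h+T_h'A .
\]
The $g$ component of this identity is the equation for $A$ in \eqref{eq:clt}.

\emph{Step 2: the tails.} It remains to show that, for each $k$,
\begin{equation}\label{eq:tails}
\limsup_{N\to\infty}\int(1+|X_N|)^k\,w<\infty .
\end{equation}
This extends \eqref{eq:tilt} to all continuous $\chi$ of polynomial growth, including $\chi=1$.

The ratio $|m-T_g(m)|/|m-1|$ is continuous and positive on $\mathcal M\setminus\{1\}$. It is bounded away from zero near $m=1$ because $1-T_g'$ is invertible, and it tends to $1$ at infinity because $p<1$. Thus, for some $c>0$,
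\begin{equation}\label{eq:gap}
|m-T_g(m)|\ge c\,|m-1|\qquad(m\in\mathcal M).
\end{equation}

Tile the symmetric matrices by cubes $Q$ of side $N^{-1/2}$. In each cube that meets $\mathcal M$, choose $m\in Q\cap\mathcal M$ and put $r=1+\sqrt N|m-1|$, so that $|m|\le Kr$. When $M\in Q$, the matrix $A_m$ is bounded, and \eqref{eq:ell} gives $\ell_m\le K(1+|B_m|)$. By H\"older's inequality in $L^3(\mathbb P_m)$, the region $M\in Q$ contributes to \eqref{eq:tails} at most
\[
\big\|e^{K(1+|B_m|)}\big\|_3\;\big\|(1+|X_N|)^k\big\|_3\;\mathbb P_m(M\in Q)^{1/3}.
\]
We bound these factors uniformly for large $N$. Recall that centered i.i.d.\ variables satisfy $\E|N^{-1/2}\sum_iY_i|^j\le K_j\E|Y_1|^j$ for even $j$, as one sees by expanding the power.
\begin{itemize}
\item The first factor is bounded. The law of $B_m$ under $\mathbb P_m$ does not depend on $m$, and each entry is a normalized sum of centered i.i.d.\ variables with an exponential moment.
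\item The second factor is at most a polynomial in $r$. This follows from the moment inequality, together with the mean value theorem for $\sqrt N\,(T_h(m)-T_h(1))$.
\item The third factor decays faster than every power of $r$. For large $r$, \eqref{eq:gap} shows that $M\in Q$ forces $\sqrt N|M-T_g(m)|\ge cr/2$. The $j$th moment of the left side is at most $K_jr^{pj}$, so $\mathbb P_m(M\in Q)\le K_jr^{-(1-p)j}$ for every even $j$.
\end{itemize}
The number of cubes with $r\le L$ is bounded by a polynomial in $L$, uniformly in $N$. Summing over the cubes proves \eqref{eq:tails}.
\end{proof}

\subsection{The role of the nonlinearity}

For the network, $d=n$ and $g_{ab}(x)=D\delta_{ab}+\lambda^2f(x^a)f(x^b)$. We use Mehler's formula. If $z,z'$ are standard Gaussians with correlation $\theta$, and $F,H\in L^2(\gamma_1)$ have coefficients $\hat F_k,\hat H_k$ in the orthonormal Hermite basis, then
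\begin{equation}\label{eq:mehler}
\E\,F(z)H(z')=\sum_{k\ge0}\hat F_k\hat H_k\,\theta^k .
\end{equation}
For $F(z)=f(\sqrt G z)$ we have $\hat F_0=0$, $\hat F_1=\sqrt G\,U(G)$ and $\sum_k\hat F_k^2=GV(G)$. In particular $U^2\le V$, which gives the bound observed in \cite{MRT}:
\begin{equation}\label{eq:kappa}
\kappa\le\lambda^2V(G_0)=1-D/G_0<1 .
\end{equation}

At a fixed point of $T_g$, every diagonal entry solves \eqref{eq:self} and so equals $G_0$. By \eqref{eq:mehler}, an off-diagonal entry then satisfies $|m_{ab}|\le\lambda^2V(G_0)|m_{ab}|$ and so vanishes. Hence $m_*=G_0 1$ is the unique fixed point.

The entry $T_g(m)_{aa}$ depends only on $m_{aa}$. For $a\ne b$, \eqref{eq:mehler} gives
\[
T_g(m)_{ab}=\lambda^2U(m_{aa})U(m_{bb})\,m_{ab}+O(m_{ab}^2).
\]
Thus $T_g'$ multiplies each entry by a number $\kappa_{ab}$. Under $\E_{m_*}$, the products $f(x^a)f(x^b)$ with $a\le b$ are uncorrelated, because $f$ is odd. Call their variances $v_{ab}$. Explicitly,
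\begin{equation}\label{eq:coeffs}
\begin{aligned}
\kappa_{ab}&=\kappa, & v_{ab}&=\rho_0^2 \qquad (a\ne b),\\
\kappa_{aa}&=\lambda^2\big(V(G_0)+G_0V'(G_0)\big),\quad & v_{aa}&=\langle f^4\rangle_{G_0}-\rho_0^2 .
\end{aligned}
\end{equation}
No $\kappa_{ab}$ equals $1$, by \eqref{eq:kappa} and the simplicity of $G_0$. The Lemma applies, and its equation for $A$ is \eqref{eq:loop}, entry by entry. Jointly in law and with all moments,
\begin{equation}\label{eq:rho}
\boxed{\;\sqrt N\,(\rho_{ab}-\rho_0\delta_{ab})\;\longrightarrow\;\frac{\zeta_{ab}}{1-\kappa_{ab}}\;}
\end{equation}
where the $\zeta_{ab}$, $a\le b$, are independent centered Gaussians of variance $v_{ab}$.

\subsection{Neural correlation functions}\label{sec:corr}

\begin{theorem}\label{thm:main}
Under the assumptions of Sec.~\ref{sec:model}, through second order in $J$,
\begin{equation}\label{eq:logZ}
\log\frac{Z(J)}{Z(0)}\simeq\rho_0\sum_{j,a}J_j^{aa}
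+\frac12\sum_{a\le b}v_{ab}\Big[\sum_j(J_j^{ab})^2
+\frac1N\,\frac{\kappa_{ab}(2-\kappa_{ab})}{(1-\kappa_{ab})^2}\Big(\sum_jJ_j^{ab}\Big)^2\Big].
\end{equation}
The error is $o(1)$ in coefficients involving one neuron and $o(1/N)$ in coefficients involving two distinct neurons. Moreover, for all $i,j$,
\begin{equation}\label{eq:diag}
\langle C^f_{ij}\rangle_W\to\delta_{ij}\rho_0,\qquad \langle C^f_{ii}C^f_{jj}\rangle_W\to\rho_0^2 ,
\end{equation}
and for $s\ge0$ and distinct $i,j,k_1,\dots,k_s$,
\begin{equation}\label{eq:off}
N\big\langle (C^f_{ij})^2\,C^f_{k_1k_1}\cdots C^f_{k_sk_s}\big\rangle_W\to\rho_0^{\,2+s}\,\frac{\kappa(2-\kappa)}{(1-\kappa)^2}<\infty .
\end{equation}
\end{theorem}

\begin{proof}
By the Lemma, each average $\frac1N\sum_ih(\phi_i)$ tends to $T_h(m_*)$ in every $L^k$. Multiply several such averages and use the symmetry of $w$ under permutations of the neurons. Terms with a repeated index are bounded and form a fraction $O(1/N)$ of the total, so
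\begin{equation}\label{eq:indep}
\langle h_1(\phi_1)\cdots h_k(\phi_k)\rangle\to T_{h_1}(m_*)\cdots T_{h_k}(m_*).
\end{equation}
With \eqref{eq:replica}, this gives \eqref{eq:diag} and the one-neuron coefficients of \eqref{eq:logZ}.

Let $Y_i^{ab}=f_i^af_i^b$. Permutation symmetry also gives
\[
(N-1)\Cov(Y_1^{ab},Y_2^{cd})=N\Cov(\rho_{ab},\rho_{cd})-\Cov(Y_1^{ab},Y_1^{cd}).
\]
By \eqref{eq:rho} and \eqref{eq:indep}, the right side tends to $v_{ab}[(1-\kappa_{ab})^{-2}-1]$ if the two replica pairs coincide, and to zero otherwise. This gives the two-neuron coefficients of \eqref{eq:logZ}.

Finally, \eqref{eq:rho} gives
\[
N\Big\langle\rho_{12}^2\prod_{a=3}^{s+2}\rho_{aa}\Big\rangle\to\frac{\rho_0^{2+s}}{(1-\kappa)^2}.
\]
Expand the left side as a sum over neuron indices $i,j,k_1,\dots,k_s$. The terms with distinct indices give $1+O(1/N)$ times the left side of \eqref{eq:off}. By \eqref{eq:indep}, the terms whose only coincidence is $i=j$ contribute $\rho_0^{2+s}+o(1)$. Any other single coincidence leaves a factor $Y^{12}$ alone on its neuron, and contributes $o(1)$. The remaining terms contribute $O(1/N)$. Subtracting proves \eqref{eq:off}.
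\end{proof}

The case $s=0$ of \eqref{eq:off} is the variance of the cross-covariances found in \cite{MRT}, and $s=2$ is the factorization displayed there.

Eq.~\eqref{eq:logZ} is the generating function of \cite[Sec.~3.3]{MRT}, except for the coefficient of $(\sum_jJ_j^{aa})^2$, which needs correction there. Indeed, the substitution $f\to\mu f$, $\lambda\to\lambda/\mu$ leaves $w$ unchanged, so it must multiply every quadratic coefficient by $\mu^4$. The printed coefficient contains a factor $2-\lambda^2$ and fails this test. It is not used in the covariance statistics of \cite{MRT}.

\subsection{Dimension of participation}\label{sec:dim}

By \eqref{eq:replica}, $\langle\tr C^f\rangle_W=N\langle\rho_{11}\rangle$ and $\langle\tr (C^f)^2\rangle_W=N^2\langle\rho_{12}^2\rangle$. Hence \eqref{eq:rho} and \eqref{eq:kappa} give
\begin{equation}\label{eq:dim}
\frac{D^f_{PR}}N=\frac{\langle\tr C^f\rangle_W^2}{N\langle\tr (C^f)^2\rangle_W}
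\;\longrightarrow\;\big(1-\lambda^2U(G_0)^2\big)^2\;\ge\;\Big(\frac D{G_0}\Big)^2>0 .
\end{equation}
In \cite{MRT} the two traces are assumed to be self-averaging. This too follows from \eqref{eq:rho}. The second moments of $N^{-1}\tr C^f$ and $N^{-1}\tr(C^f)^2$ are $\langle\rho_{11}\rho_{22}\rangle$ and $N^2\langle\rho_{12}^2\rho_{34}^2\rangle$, and both factorize in the limit.

\section{Applications}\label{sec:appl}

\subsection{Power-law, Pad\'e and linear activations}\label{sec:examples}

Suppose that $|f(x)|/x$ is nonincreasing for $x>0$. This holds for $\tanh x$ and for both families studied in \cite{MRT},
\[
f(x)=\alpha\operatorname{sgn}(x)|x|^p,\qquad f(x)=\frac{x}{\sqrt{1+\beta^2|x|^{2-2p}}}\qquad(0\le p<1).
\]
Then $V$ is nonincreasing. Written as $1=D/G_0+\lambda^2V(G_0)$, Eq.~\eqref{eq:self} has a strictly decreasing right side, so its solution is unique. It is simple because $\kappa_{aa}\le\lambda^2V(G_0)<1$. Theorem~\ref{thm:main} therefore holds for all $\lambda,D>0$. For example, the discontinuous activation $f=\alpha\operatorname{sgn}$ has $G_0=D+\alpha^2\lambda^2$ and
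\[
\frac{D^f_{PR}}N\to\Big(1-\frac2\pi\,\frac{\alpha^2\lambda^2}{D+\alpha^2\lambda^2}\Big)^2 .
\]

If \eqref{eq:self} has several solutions, one must specify which saddle is meant. A restriction is also needed for $f(x)=x$, where $Z(0)=\langle|\det(1-W)|^{-n}\rangle_W$ is infinite. In either case, choose a compact interval $I$ that contains a simple solution $G_0$ in its interior and no other solution. Restrict \eqref{eq:Z} to the region where every $M_{aa}$ lies in $I$. Step~1 of the Lemma is unaffected. Step~2 now involves only a compact set of $m$, so its bounds hold with $p$ replaced by $0$. All results of Sec.~\ref{sec:largeN} thus hold at any simple solution, for any odd $f$ of polynomial growth. For $f(x)=x$ and $\lambda<1$ they give $D^f_{PR}/N\to(1-\lambda^2)^2$, as in \cite{Dahmen,HuSomp}.

\subsection{Relaxing networks and the Jacobian}

Theorem~\ref{thm:main} concerns the integral evaluated in \cite{MRT}, in which the Jacobian is omitted. The same Lemma applies to the dynamics, where causality makes the Jacobian exactly one. Consider the Euler scheme used for the simulations in \cite{MRT}, with any step $0<\epsilon\le1$, started from rest:
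\begin{equation}\label{eq:euler}
\phi(t+1)=(1-\epsilon)\phi(t)+\epsilon\big[Wf(\phi(t))+\xi(t)\big],\qquad\phi(0)=0 .
\end{equation}
Let the noise be Gaussian with $\langle\xi_i(t)\xi_j(s)\rangle=\delta_{ij}De^{-|t-s|/\tn}$. The quenched regime $\tau\ll t\ll\tn$ of a large network corresponds to
\[
\operatorname{Lim}=\lim_{t\to\infty}\ \lim_{\tn\to\infty}\ \lim_{N\to\infty}.
\]
We say that the network \emph{relaxes} if $\operatorname{Lim}\,\langle(\phi_i(t+1)-\phi_i(t))^2\rangle_{W,\xi}=0$.

\begin{theorem}\label{thm:dyn}
Keep the assumptions of Sec.~\ref{sec:model} on $f$ and $G_0$, and let $C^f_{ij}=\langle f(\phi_i(t))f(\phi_j(t))\rangle_\xi$ be the covariance matrix of \eqref{eq:euler}. If the network relaxes, then \eqref{eq:diag}, \eqref{eq:off} and \eqref{eq:dim} hold under $\operatorname{Lim}$, with $\langle\cdot\rangle_W$ the ordinary Gaussian average. The network relaxes in each of these cases:
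\begin{enumerate}
\item[(a)] $f$ is Lipschitz with constant smaller than $1/\lambda$;
\item[(b)] $\epsilon=1$, $f$ is nondecreasing and locally absolutely continuous, and $\lambda^2\langle f'^2\rangle_{G_0}<1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dyn}. The inequality in (b) is the mean-field condition for the absence of chaos under static input \cite{SCS,MRT2}. In the chaotic phase Theorem~\ref{thm:main} still evaluates \eqref{eq:Z}, but we do not claim that this integral describes the dynamics.

\subsection{Comparison to other works}

The derivation in \cite{MRT} introduces a response field and two collective matrix fields. It then performs two cumulant expansions, truncates them using a scaling ansatz, and solves the saddle equations in the presence of sources. Step~1 of the Lemma replaces these operations, and permutation symmetry replaces the sources. Step~2 supplies the error control that the saddle-point calculation leaves open.

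The relation between the participation dimension and the variance of an overlap is also used in \cite{Zhao}, where that variance is found by inverting the Hessian of an action. The cavity and diagrammatic derivations \cite{Clark,Wakhloo} address a broader question, since they approximate each entry of the covariance matrix at fixed $W$, also in chaotic states. The cavity argument rests on joint Gaussianity of the cavity fields and on the decoupling of a response kernel, which are derived in \cite{Clark} under an assumption that limits commute. The statistics considered here need neither property.

\section{Conclusions}

The correlation statistics of \cite{MRT} reduce to the limit \eqref{eq:rho}, in which each overlap has the fluctuation of independent neurons multiplied by $(1-\kappa_{ab})^{-1}$. Its proof uses the central limit theorem, Mehler's formula, an affine change of variables and a moment bound.

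Like the explicit calculation in \cite{MRT}, our generating function stops at second order in neuron-dependent sources, although \eqref{eq:rho} gives all limiting moments of the collective fields. For the dynamics, we have worked in discrete time and taken $N\to\infty$ first. Continuous time and the exchange of the limits in $N$ and $t$ would require further estimates.

\appendix

\section{Correlations of the inputs}\label{app:input}

Take $h(x)=xx^T$ in the Lemma, so that $T_h'$ is the identity. Then
\begin{equation}\label{eq:input}
\frac1{\sqrt N}\sum_i(\phi_i^a\phi_i^b-G_0\delta_{ab})\;\longrightarrow\;\zeta^\phi_{ab}+\frac{\lambda^2\zeta_{ab}}{1-\kappa_{ab}} .
\end{equation}
Different pairs $a\le b$ are again independent. The variance of $\zeta^\phi_{ab}$ is $v^\phi_{ab}=(1+\delta_{ab})G_0^2$. The definition of $U$ and the identity $\Cov(x^2,f(x)^2)=2G^2\,\partial_G\langle f^2\rangle_G$ give $\Cov(\zeta^\phi_{ab},\lambda^2\zeta_{ab})=v^\phi_{ab}\kappa_{ab}$. The limit \eqref{eq:input} therefore has variance
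\[
\sigma_{ab}^2=\frac{v^\phi_{ab}(1-\kappa_{ab}^2)+\lambda^4v_{ab}}{(1-\kappa_{ab})^2}.
\]
With the sources coupled to $\phi_i^a\phi_i^b$, the proof of Theorem~\ref{thm:main} gives
\[
\log\frac{Z^\phi(J)}{Z^\phi(0)}\simeq G_0\sum_{j,a}J_j^{aa}
+\frac12\sum_{a\le b}\Big[v^\phi_{ab}\sum_j(J_j^{ab})^2+\frac{\sigma_{ab}^2-v^\phi_{ab}}N\Big(\sum_jJ_j^{ab}\Big)^2\Big].
\]
It also gives $\langle C^\phi_{ij}\rangle_W\to\delta_{ij}G_0$, $\langle C^\phi_{ii}C^\phi_{jj}\rangle_W\to G_0^2$ and, for $i\ne j$, $N\langle(C^\phi_{ij})^2\rangle_W\to\sigma_{12}^2-G_0^2$. Hence
\begin{equation}\label{eq:dimin}
\frac{D^\phi_{PR}}N\to\frac{G_0^2}{\sigma_{12}^2}=\frac{(1-\lambda^2U^2)^2}{1+\lambda^4(V^2-U^4)},
\end{equation}
with $U$ and $V$ evaluated at $G_0$.

After eliminating $\lambda^2$ by \eqref{eq:self}, these are the formulas of \cite[App.~A]{MRT}, again apart from the coefficient of $(\sum_jJ_j^{aa})^2$. The input dimension printed in \cite[Sec.~3.4]{MRT} differs from the one in that appendix and should read as \eqref{eq:dimin}.

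\section{Proof for relaxing networks}\label{app:dyn}

\emph{Finite times.} Run $n$ replicas of \eqref{eq:euler} up to a fixed time, with the same $W$ and independent noises. Eq.~\eqref{eq:replica} is then an identity. Let $u(t)=Wf(\phi(t))+\xi(t)$, so that
\[
\phi(t)=\sum_{l=1}^tk_l\,u(t-l),\qquad k_l=\epsilon(1-\epsilon)^{l-1}.
\]
At fixed $W$, the map $u\mapsto\xi$ subtracts from each $u(t)$ a function of earlier values, so it preserves Lebesgue measure. Averaging over $W$ as in Sec.~\ref{sec:model}, we find that the vectors $x_i=(u_i^a(t))_{a,t}$ have exactly the density \eqref{eq:wgen}, with
\[
g_{at,bs}=\delta_{ab}De^{-|t-s|/\tn}+\lambda^2f(\phi^a(t))f(\phi^b(s)).
\]
The first term is positive definite for finite $\tn$. Entries of $T_g(m)$ with both times at most $t$ depend only on entries of $m$ with both times smaller than $t$. So $T_g'$ is nilpotent, and iterating $T_g$ reaches a unique fixed point in finitely many steps. The Lemma applies.

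Starting the iteration from the identity shows, since $f$ is odd, that the replicas are independent and identically distributed at the fixed point. From now on $u(t)$ and $\phi(t)$ denote one replica of this scalar Gaussian process, and $\|\cdot\|$ is the $L^2$ norm. Put $G(t)=\|\phi(t)\|^2$ and $\Gamma(t,s)=\E f(\phi(t))f(\phi(s))$. Note that $G(t)\ge\epsilon^2D$ for $t\ge1$.

Let $q(t,s)$ be the limit of $N^{-1/2}\sum_if(\phi_i^1(t))f(\phi_i^2(s))$, and set it to zero if $t\le0$ or $s\le0$. By \eqref{eq:clt} and \eqref{eq:mehler}, for $t,s\ge1$,
\begin{equation}\label{eq:q}
q(t,s)=\zeta(t,s)+\lambda^2U(G(t))U(G(s))\,\mathcal Kq(t,s),
\end{equation}
where
\[
\mathcal Kq(t,s)=\sum_{l,l'\ge1}k_lk_{l'}\,q(t-l,s-l'),\qquad
\E\,\zeta(t,s)\zeta(t',s')=\Gamma(t,t')\Gamma(s,s').
\]
The arguments of Secs.~\ref{sec:corr} and~\ref{sec:dim} apply at time $t$, with $\Gamma(t,t)$ in place of $\rho_0$ and $\|q(t,t)\|$ in place of $\rho_0/(1-\kappa)$. It remains to find the limits of these two numbers.

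The map $G\mapsto f(\sqrt G\,\cdot)$ is continuous into $L^2(\gamma_1)$ for $G>0$. By \eqref{eq:mehler}, $\E f(y)f(y')$ is therefore continuous in the covariance matrix of a centered Gaussian pair $(y,y')$ with positive variances. At fixed times, the limit $\tn\to\infty$ thus simply replaces the noise covariance by $D$. We take this limit now.

\emph{Long times.} Relaxation says that $\|\phi(t+1)-\phi(t)\|=\epsilon\|u(t)-\phi(t)\|\to0$. We also have $\|u(t)\|^2=D+\lambda^2G(t)V(G(t))$. Since $p<1$, the sequence $G(t)$ is bounded, and all its limit points solve \eqref{eq:self}. Hence $G(t)\to G_0$.

For each fixed $l$ we have $\|\phi(t)-\phi(t-l)\|\to0$, so $\Gamma(t,t-l)\to\rho_0$. Since $\sum_lk_l=1$ and $\|\zeta\|$ is bounded, it follows that $\|\mathcal K\zeta-\zeta\|\to0$ as $t,s\to\infty$.

The coefficient in \eqref{eq:q} is bounded and tends to $\kappa<1$. Choose $t_0$ such that its modulus is at most some $\kappa'<1$ for $t,s>t_0$. Induction on $\min(t,s)$ bounds $\|q\|$ on the strip $\min(t,s)\le t_0$. Outside the strip, the same induction bounds $\|q\|$ by the larger of that bound and $\sup\|\zeta\|/(1-\kappa')$.

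Thus $e=q-\zeta/(1-\kappa)$ is bounded in $L^2$, and \eqref{eq:q} becomes $e=\kappa\,\mathcal Ke+o(1)$. Taking upper limits as $t,s\to\infty$ gives $\limsup\|e\|\le\kappa\limsup\|e\|$, so $e\to0$. Therefore $\|q(t,t)\|\to\rho_0/(1-\kappa)$, as required.

\emph{Sufficient conditions.} Let $d_t=\|\phi(t)-\phi(t-1)\|$. From $\E\,u(t)u(s)=D+\lambda^2\Gamma(t,s)$ we get
\[
d_{t+1}\le(1-\epsilon)d_t+\epsilon\lambda\,\|f(\phi(t))-f(\phi(t-1))\| .
\]
In case (a), $d_t$ therefore decays geometrically.

In case (b), $G(1)=D$ and $G(t+1)=D+\lambda^2\langle f^2\rangle_{G(t)}$. The right side is nondecreasing in $G(t)$, so $G(t)$ increases to $G_0$. For $F=f(\sqrt{G_0}\,\cdot)$ we have $\sum_kk\hat F_k^2=G_0\langle f'^2\rangle_{G_0}$. Together with \eqref{eq:mehler} and $1-\theta^k\le k(1-\theta)$, this gives
\[
\|f(y)-f(y')\|^2\le\langle f'^2\rangle_{G_0}\,\|y-y'\|^2
\]
for every centered Gaussian pair with both variances equal to $G_0$. Rescaling $\phi(t)$ and $\phi(t-1)$ to variance $G_0$ changes each norm by $o(1)$. Hence $d_{t+1}\le\lambda\langle f'^2\rangle_{G_0}^{1/2}\,d_t+o(1)$, and $d_t\to0$. \qed

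\end{document}
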